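\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gO}{\mathcal{O}}

\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\title{Meta-Regularization: A Short Proof of the Regret Bound\\ for Both Update Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Meta-Regularization}, introduced by Xie, Jin, Lin and Zhang, selects the learning rate of gradient descent by penalizing its change with a $\varphi$-divergence. Its main guarantee is a data-dependent $\gO(\sqrt T)$ regret bound for two update rules. We prove this theorem for both rules at once, under the original hypotheses and with a constant that is never larger. Beyond the usual one-step identity of gradient descent, the proof telescopes one inequality and expands one square. We also give short proofs of the $\gO(1/\varepsilon)$ run-time in the full batch setting and of the logarithmic regret bound, whose original statement omits a factor.
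\end{abstract}

\section{Introduction}

An adaptive learning rate is easiest to analyze when it has a closed form, as in AdaGrad \cite{duchi}. The learning rates of Meta-Regularization \cite{xie} generally have none: each is obtained from the previous one through an equation involving a convex function $\varphi$. The main theorem of Xie, Jin, Lin and Zhang \cite[Theorem 8]{xie} shows that both of their update rules, the exact one and the alternating one, still have a regret bound of AdaGrad type.

Their proof is a comparison with AdaGrad. It first bounds the inverse learning rate from below by a multiple of the root of the accumulated squared gradients. This is done separately for each rule, and for the exact rule it takes an induction with an auxiliary cubic polynomial and an undetermined coefficient \cite[Lemmas 14 and 15]{xie}. It then applies the AdaGrad summation inequality, proved by another induction \cite[Lemma 12]{xie}.

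We show that both steps can be dropped. Each round contributes a cost to the regret, and the cost accumulated so far is at most a constant times the current inverse learning rate. Expanding the square of the total cost then gives the theorem.

Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \cite{xie} by one argument for both rules, with no case distinction and no outside result (Theorem \ref{thm-main}). The complete proof occupies Sections \ref{sec-mono} and \ref{sec-online}.
\item We derive the full batch result \cite[Theorem 4]{xie} from the same starting inequality, again for both rules together (Theorem \ref{thm-batch}).
\item We prove the logarithmic bound \cite[Theorem 6]{xie} with a missing factor restored, and show by an example that a correction is needed (Theorem \ref{thm-log}).
\end{itemize}

\section{Related Work}

The one-step identity behind our regret bound is standard. It appears in online gradient descent \cite{zinkevich} and, with a learning rate for each coordinate, in AdaGrad \cite{duchi}. It is usually combined with the summation inequality of Auer, Cesa-Bianchi and Gentile \cite[Lemma 3.5]{auer}. The proof in \cite{xie} takes this route, and it is the only earlier proof of the theorem that we know.

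The closest precedent for our argument is the analysis of AdaHedge by de Rooij, van Erven, Gr\"unwald and Koolen \cite[Lemma 5]{derooij}, from which we take the idea of squaring the total cost. Orabona and P\'al \cite{orabona} extend that analysis to AdaFTRL, and Ito, Tsuchiya and Honda \cite{ito} study related learning rates that match stability and penalty terms. In AdaHedge the inverse learning rate is proportional to the accumulated cost by definition. This fails for Meta-Regularization, and our addition is inequality \eqref{eq-split}, which yields a one-sided substitute for both rules. Its error term, a difference of consecutive learning rates, is of a kind familiar from the study of delayed AdaGrad step sizes \cite{li}.

In the full batch setting, \cite{xie} follows the analysis of WNGrad \cite{wu}, which divides the run at the time when the inverse learning rate reaches the smoothness constant. We keep the comparison of consecutive gradients used there. We treat the early rounds as a summable error, as is common for AdaGrad-Norm (see, e.g., \cite{liu}). For strongly convex losses we follow the scheme of \cite{hazan,mukkamala}, as does \cite{xie}.

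\section{Problem Formulation}

In round $t=0,1,\dots$ a learner plays $\vx_t\in\sR^d$, incurs a convex loss $f_t(\vx_t)$ and observes $\vg_t\in\partial f_t(\vx_t)$. With $\vx^*$ a minimizer of $\sum_{t<T}f_t$, the regret is
\[
R(T)=\sum_{t<T}\big(f_t(\vx_t)-f_t(\vx^*)\big).
\]
We write $g_{0:T-1,j}=(g_{0,j},\dots,g_{T-1,j})$ and $s_+=\max\{s,0\}$. The class $C^{1,1}_L(\mathcal X)$ consists of the differentiable functions whose gradient is $L$-Lipschitz on $\mathcal X$.

Throughout, $\varphi\colon(0,\infty)\to\sR$ satisfies the hypotheses of \cite{xie}: it is differentiable and $\gamma$-strongly convex, $\varphi(1)=\varphi'(1)=0$, and $\varphi\in C^{1,1}_l([1,\infty))$. Hence $\varphi'$ is strictly increasing, is negative on $(0,1)$, and satisfies
\begin{equation}\label{eq-phi}
\gamma(z-1)\le\varphi'(z)\le l(z-1)\qquad\text{for } z\ge1.
\end{equation}

\section{Meta-Regularization}

Each coordinate $j$ has its own learning rate, starting from $\alpha_{0,j}=\alpha_0>0$. Algorithms 1 and 2 of \cite{xie} define the next learning rate by
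\begin{align}
\varphi'(\alpha_{t,j}/\alpha_{t+1,j})&=\alpha_{t+1,j}^2\,g_{t,j}^2 &&\text{(exact rule)},\label{eq-exact}\\
\varphi'(\alpha_{t,j}/\alpha_{t+1,j})&=\alpha_{t,j}^2\,g_{t,j}^2 &&\text{(alternating rule)},\label{eq-alt}
\end{align}
respectively. Both then set $x_{t+1,j}=x_{t,j}-\alpha_{t+1,j}\,g_{t,j}$. As in \cite[Theorem 8]{xie}, there are no constraints, and the auxiliary variable $\bm\eta_t$ of those algorithms is the current learning rate. The rules come from a max-min problem in the predictor and the learning rate, but we need only the equations above.

When a coordinate is fixed we omit the index $j$ and write
\[
\beta_t=1/\alpha_t,\qquad \Delta_t=\beta_{t+1}-\beta_t .
\]
Let $b_t=\beta_{t+1}$ for the exact rule and $b_t=\beta_t$ for the alternating rule. Both rules then read
\begin{equation}\label{eq-rule}
\varphi'(\beta_{t+1}/\beta_t)=g_t^2/b_t^2 .
\end{equation}

\section{Theoretical Analysis}

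We first extract from \eqref{eq-rule} the inequalities that the proofs use. We then prove the main theorem, and finally state the two companion results, whose proofs are in the appendices.

\subsection{Monotonicity}\label{sec-mono}

In terms of $z=\beta_{t+1}/\beta_t$, the rules ask that $z^2\varphi'(z)$, respectively $\varphi'(z)$, equal $\alpha_t^2g_t^2$. Both functions are negative on $(0,1)$ and increase strictly and continuously from $0$ to $\infty$ on $[1,\infty)$. So there is exactly one solution, and it satisfies $z\ge1$. Multiplying \eqref{eq-phi} by $\beta_t$ and using \eqref{eq-rule}, we obtain
\begin{equation}\label{eq-basic}
\beta_t\le b_t\le\beta_{t+1},\qquad
\gamma\Delta_t\le\frac{\beta_t\,g_t^2}{b_t^2}\le l\Delta_t .
\end{equation}
The proof of the main theorem uses nothing else about $\varphi$ or about the choice of rule.

\subsection{Online Learning Setting}\label{sec-online}

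\begin{thm}\label{thm-main}
Let $\|\vg_t\|_\infty\le G$ and $\|\vx_t-\vx^*\|_\infty\le D_\infty$ for all $t<T$, and put $K=\max\{l,\alpha_0^2G^2\}$. Under either of the rules \eqref{eq-exact} and \eqref{eq-alt},
\[
2R(T)\le\Big(1+\frac{D_\infty^2}{\gamma}\Big)\sqrt{2K}\,\sum_{j=1}^d\|g_{0:T-1,j}\|_2+\frac{\|\vx_0-\vx^*\|_2^2}{\alpha_0}.
\]
\end{thm}

In place of $\sqrt{2K}$, \cite[Theorem 8]{xie} has $\sqrt{2l+4\alpha_0^2G^2}$ for the exact rule and $\max\{\sqrt{2l},2\alpha_0G\}$ for the alternating rule. Both are at least $\sqrt{2K}=\max\{\sqrt{2l},\sqrt2\,\alpha_0G\}$, so Theorem \ref{thm-main} implies both original bounds.

\begin{proof}
Fix a coordinate and call $a_t=g_t^2/b_t$ the cost of round $t$. By \eqref{eq-basic} we have $(b_i-\beta_i)/b_i^2\le 1/\beta_i-1/b_i\le\alpha_i-\alpha_{i+1}$, and therefore
\begin{equation}\label{eq-split}
a_i=\frac{\beta_i\,g_i^2}{b_i^2}+\frac{(b_i-\beta_i)\,g_i^2}{b_i^2}
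\le l(\beta_{i+1}-\beta_i)+G^2(\alpha_i-\alpha_{i+1}).
\end{equation}
Sum this over $i<t$ and add $a_t\le G^2\alpha_t$. Since $l\le K$ and $G^2\alpha_0\le K\beta_0$,
\[
a_0+\dots+a_t\le l(\beta_t-\beta_0)+G^2\alpha_0\le K\beta_t\le Kb_t .
\]
Expanding the square of the total cost now gives
\begin{equation}\label{eq-square}
\Big(\sum_{t<T}a_t\Big)^2\le2\sum_{t<T}a_t(a_0+\dots+a_t)\le2K\sum_{t<T}a_tb_t=2K\sum_{t<T}g_t^2 .
\end{equation}

Let $u_t=x_t-x^*$. Squaring $u_{t+1}=u_t-\alpha_{t+1}g_t$ and multiplying by $\beta_{t+1}$ yields
\begin{equation}\label{eq-step}
2g_tu_t=\beta_tu_t^2-\beta_{t+1}u_{t+1}^2+\Delta_tu_t^2+\alpha_{t+1}g_t^2 .
\end{equation}
By \eqref{eq-basic}, $\Delta_t\le a_t/\gamma$ and $\alpha_{t+1}g_t^2\le a_t$. Hence
\[
2\sum_{t<T}g_tu_t\le\beta_0u_0^2+\Big(1+\frac{D_\infty^2}{\gamma}\Big)\sum_{t<T}a_t .
\]
Insert \eqref{eq-square} and sum over the coordinates. The theorem follows, because convexity gives $R(T)\le\sum_{t<T}\langle\vg_t,\vx_t-\vx^*\rangle$.
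\end{proof}

\subsection{Full Batch Setting}

Here $\vg_t=\nabla F(\vx_t)$ for a fixed, possibly nonconvex, function $F$, and all coordinates share one learning rate. That is, $\vx_{t+1}=\vx_t-\alpha_{t+1}\vg_t$, and \eqref{eq-rule} holds with $g_t=\|\vg_t\|_2$.

\begin{thm}\label{thm-batch}
Let $F\in C_L^{1,1}(\sR^d)$ have a finite infimum $F^*$, and put
\[
M=2\big(F(\vx_0)-F^*\big)+\frac{l\alpha_0}{2}(L-\beta_0)_+^2,\qquad
B=\beta_0+\frac{\alpha_0\|\vg_0\|_2^2+(1+L\alpha_0)^2M}{\gamma}.
\]
Under either rule, $\sum_{t\ge0}\|\nabla F(\vx_t)\|_2^2\le BM$. In particular, for $\varepsilon>0$ we have $\min_{t<T}\|\nabla F(\vx_t)\|_2^2\le\varepsilon$ for every positive integer $T\ge BM/\varepsilon$.
\end{thm}

Thus the run-time is $\gO(1/\varepsilon)$ for every initial learning rate, which is the assertion of \cite[Theorem 4]{xie}. Appendix \ref{app-batch} contains the proof and a comparison of the explicit constants.

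\subsection{Logarithmic Regret Bounds}

Given $\vmu\in(0,\infty)^d$, call $f$ $\vmu$-strongly convex if
\[
f(\vy)\ge f(\vx)+\langle\vg,\vy-\vx\rangle+\frac12\sum_{j=1}^d\mu_j(y_j-x_j)^2
\]
for all $\vx,\vy$ and all $\vg\in\partial f(\vx)$. For such losses, Algorithm 3 of \cite{xie} takes a parameter $\lambda>0$ and replaces \eqref{eq-exact} in each coordinate by
\begin{equation}\label{eq-sc}
\lambda\,\frac{\beta_{t+1}^2}{\beta_t}\,\varphi'\Big(\frac{\beta_{t+1}}{\beta_t}\Big)=g_t^2 .
\end{equation}

\begin{thm}\label{thm-log}
Let every $f_t$ be $\vmu$-strongly convex, let $\|\vg_t\|_\infty\le G$, and let $\lambda\ge G^2/(\gamma\min_j\mu_j)$. Put $q=\alpha_0G^2/(\lambda l)$. Under rule \eqref{eq-sc},
\[
2R(T)\le\lambda l(1+q)^2\sum_{j=1}^d\ln\Big(1+\frac{\alpha_0\|g_{0:T-1,j}\|_2^2}{\lambda l}\Big)+\frac{\|\vx_0-\vx^*\|_2^2}{\alpha_0}.
\]
\end{thm}

The bound printed in \cite[Theorem 6]{xie} lacks the leading factor $\lambda$. It follows from Theorem \ref{thm-log} when $\lambda\le1$, but it can fail for large $\lambda$. The conclusion $R(T)=\gO(\ln T)$ is unaffected. Appendix \ref{app-log} contains the proof and the counterexample.

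\appendix

\section{Run-time in the Full Batch Setting}\label{app-batch}

\begin{proof}[Proof of Theorem \ref{thm-batch}]
With $g_t=\|\vg_t\|_2$, the inequalities \eqref{eq-basic} give
\begin{equation}\label{eq-two}
\alpha_{t+1}^2g_t^2\le l\alpha_0\Delta_t,\qquad \gamma\Delta_t\le\alpha_tg_t^2 .
\end{equation}
Since $\nabla F$ is $L$-Lipschitz, $F(\vx_{t+1})\le F(\vx_t)-\alpha_{t+1}g_t^2+\frac L2\alpha_{t+1}^2g_t^2$. Rearranging and using the first part of \eqref{eq-two},
\[
\alpha_{t+1}g_t^2-2\big(F(\vx_t)-F(\vx_{t+1})\big)
\le(L-\beta_{t+1})_+\,\alpha_{t+1}^2g_t^2
\le l\alpha_0\int_{\beta_t}^{\beta_{t+1}}(L-s)_+\,ds .
\]
Summing over $t$ gives $\sum_{t\ge0}\alpha_{t+1}g_t^2\le M$.

The Lipschitz condition also gives $g_{t+1}\le g_t+L\alpha_{t+1}g_t\le(1+L\alpha_0)g_t$. By the second part of \eqref{eq-two}, for every $T$,
\[
\gamma(\beta_T-\beta_0)\le\alpha_0g_0^2+\sum_{t\ge0}\alpha_{t+1}g_{t+1}^2\le\alpha_0g_0^2+(1+L\alpha_0)^2M .
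\]
So $\beta_T\le B$ for every $T$, and $\sum_{t\ge0}g_t^2\le B\sum_{t\ge0}\alpha_{t+1}g_t^2\le BM$.
\end{proof}

\begin{remark}
The appendix of \cite{xie} supplements its Theorem 4 with explicit step counts. For the exact rule \cite[Theorem 23]{xie}, they follow from the proof above. In that case $\gamma\Delta_t\le\alpha_{t+1}g_t^2$, so $B$ may be replaced by $\beta_0+M/\gamma$. If $\beta_1\ge L$, every $(L-\beta_{t+1})_+$ vanishes and $M$ may be replaced by $2(F(\vx_0)-F^*)$, which gives the first count. Otherwise put $E=F(\vx_0)-F^*+lL(L-\beta_0)/(2\beta_0)$. Then $M\le2E$, and
\[
(\beta_0+M/\gamma)M\le2E(L+2E/\gamma)\le\big(L+(1+2/\gamma)E\big)^2
\]
gives the second. For the alternating rule, our constant can exceed those of \cite[Theorem 24]{xie}, which we do not reprove.
\end{remark}

\section{Logarithmic Bounds}\label{app-log}

\begin{proof}[Proof of Theorem \ref{thm-log}]
Fix a coordinate $j$. As in Section \ref{sec-mono}, equation \eqref{eq-sc} has a unique solution $z=\beta_{t+1}/\beta_t\ge1$, and \eqref{eq-phi} gives
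\[
\lambda\gamma\Delta_t\le g_t^2\le\lambda l z^2\Delta_t .
\]
The left inequality and the assumption on $\lambda$ imply $\Delta_t\le\mu_j$. Summing \eqref{eq-step} therefore yields
\begin{equation}\label{eq-logsum}
\sum_{t<T}\big(2g_tu_t-\mu_ju_t^2\big)\le\beta_0u_0^2+\sum_{t<T}\alpha_{t+1}g_t^2 .
\end{equation}

Put $c=\lambda l(1+q)^2$. We claim that $g_t^2\le c\Delta_t$. If $z\le1+q$, this follows from the right inequality above. If $z>1+q$, then $c\Delta_t\ge\lambda l\beta_0q=G^2$. Hence $\beta_t\ge v_t:=\beta_0+c^{-1}\sum_{i<t}g_i^2$, and the inequality $1-1/s\le\ln s$ gives
\[
\sum_{t<T}\alpha_{t+1}g_t^2\le c\sum_{t<T}\Big(1-\frac{v_t}{v_{t+1}}\Big)\le c\ln\frac{v_T}{v_0}
\le c\ln\Big(1+\frac{\alpha_0}{\lambda l}\sum_{t<T}g_t^2\Big).
\]
Insert this in \eqref{eq-logsum} and sum over $j$. By strong convexity, the resulting left side is at least $2R(T)$.
\end{proof}

\begin{remark}
To see that the leading factor $\lambda$ cannot be omitted, take $d=1$, $T=2$, $x_0=0$, $\alpha_0=1$ and
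\[
f_0(x)=\tfrac12(x-1)^2,\qquad f_1(x)=\tfrac12(x+1)^2,\qquad \varphi(z)=\tfrac l2(z-1)^2,\qquad\lambda=4/l .
\]
Since $\lambda\varphi'(z)=4(z-1)$, the point $x_1=\alpha_1\in(0,1)$ does not depend on $l$. The hypotheses hold with $\mu_1=1$, $G=2$ and $\gamma=l$. We have $x^*=0$ and $2R(2)=\alpha_1^2+2\alpha_1>0$. Without the factor $\lambda$, the bound would be at most $4l\ln3$, which tends to $0$ as $l\to0$.
\end{remark}

\end{document}
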